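\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=a4paper,left=28mm,right=22mm,top=25mm,bottom=30mm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\title{On Low-Discrepancy Point Sets That Are Negatively Dependent
for All Borel Sets}
\author{Claude}
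\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct, for every dimension $d$ and every $N\ge2$, exchangeable and
uniformly distributed random points $X_1,\dots,X_N$ in $[0,1)^d$ that satisfy
$\E\prod_{j\in J}f(X_j)\le(\int f)^{|J|}$ for every index set $J$ and every
Borel function $f\ge0$, and whose star discrepancy is
$O_d((\log N)^{d+2}/N)$ with probability one. Their correlation number in the
sense of Doerr and Gnewuch is thus exactly $1$, even if all Borel sets are
admitted as test sets. For every integrand, the variance and the moment
generating function of the resulting equal-weight cubature are at most those of
Monte Carlo. Jittered sampling gives the same guarantees, but with discrepancy
about $N^{-1/2-1/(2d)}$. In contrast, for nets with nested uniform scrambling,
fixed base and quality parameter, and fixed $d\ge2$, the correlation number for
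Borel sets grows superexponentially in $N$. Our construction depends on $N$, and
the constant in the discrepancy bound is large.
\end{abstract}

\section{Introduction}

Someone who estimates the integral of $F\colon[0,1)^d\to\mathbb R$ by
\[
Q_{\X}(F):=\frac1N\sum_{j=1}^NF(X_j)
\]
would like the random points $\X=(X_j)_{j=1}^N$ to have two properties.
\begin{itemize}
\item They should be as reliable as independent points. These come with a
variance bound and with large deviation bounds that need no smoothness or
monotonicity of $F$.
\item They should be evenly spread. Their star discrepancy
$D_N^*(\X):=\sup_{a\in[0,1]^d}|Q_{\X}(\ind_{[0,a)})-\lambda^d([0,a))|$ should
be close to $1/N$, so that regular integrands are integrated much more
accurately than by Monte Carlo.
\end{itemize}
The second property forces strong dependencies among the points, and these may
be harmful for some integrands. The problem of keeping the benefits of
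independence while removing its drawbacks is the motivation of Doerr and
Gnewuch~\cite{DG21}. They measure the harm by the following quantity, which
builds on \cite{PS97,GH21}.

\begin{definition}
Let $X_1,\dots,X_N$ be uniformly distributed in $[0,1)^d$, and let $\mathcal S$
be a family of Borel sets. The \emph{$\mathcal S$-correlation number}
$\gamma_{\mathcal S}(\X)$ is the least $\gamma\in[1,\infty]$ such that
\[
\PP(\forall j\in J:X_j\in S)\le\gamma\,\lambda^d(S)^{|J|}
\quad\text{and}\quad
\PP(\forall j\in J:X_j\notin S)\le\gamma\,(1-\lambda^d(S))^{|J|}
\]
for all $S\in\mathcal S$ and all $\emptyset\ne J\subseteq[1..N]$.
\end{definition}

The usual test sets are the family $\mathcal C_0^d$ of anchored boxes $[0,a)$
and the family $\mathcal D_0^d$ of their differences. Latin hypercube samples
satisfy $\gamma_{\mathcal D_0^d}\le e^d$, see \cite{GH21}. In \cite{DG21} it is
shown that neither Latin hypercube samples nor scrambled nets have
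$\gamma_{\mathcal D_0^d}=1$ in general. For scrambled $(0,m,d)$-nets, negative
dependence on anchored boxes is known for pairs of points~\cite{WLD21}, and the
variance is at most $e$ times that of Monte Carlo~\cite{Owe97}.

Boxes suffice to analyze the star discrepancy, but they say little about a
general integrand. We therefore ask for much more.

\begin{definition}
Random points $X_1,\dots,X_N$ in $[0,1)^d$ are \emph{universally negatively
dependent} if each of them is uniformly distributed and
\begin{equation}\label{eq:und}
\E\prod_{j\in J}f(X_j)\le\Big(\int f\Big)^{|J|}
\end{equation}
for all Borel functions $f\ge0$ and all $\emptyset\neq J\subseteq[1..N]$. We
use the same term for points in a finite set with its uniform probability
measure.
\end{definition}

Choosing indicator functions in \eqref{eq:und} gives $\gamma_{\BB}(\X)=1$ for
the family $\BB$ of all Borel sets. Jittered sampling with randomly labeled
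points satisfies \eqref{eq:und} by Maclaurin's inequality; see \cite{WGH20} for
negative dependence of stratified samples. However, for fixed $d\ge2$ its
expected star discrepancy is of order $N^{-1/2-1/(2d)}\sqrt{\log N}$,
see~\cite{Doe22}. We know of no earlier construction with $\gamma_\BB=1$ and a
better exponent of $N$. Our main result is that \eqref{eq:und} is compatible
with the best possible exponent.

To state it, recall that a Walsh function on $[0,1)$ has the form
$(-1)^{\sum_{i\in I}x_i}$, where $x_1,x_2,\dots$ are the binary digits of $x$
and $I$ is finite. Its level is $\max I$, or $0$ if $I=\emptyset$. A Walsh
function $\omega$ on $[0,1)^d$ is a tensor product of such functions, and
$|\omega|$ denotes the sum of their levels. We write
$\hat F(\omega):=\int F\omega$. Throughout, $C$ denotes an absolute constant.

\begin{theorem}\label{thm:main}
Let $d,N\in\N$ and $m:=\lceil\log_2N\rceil$. There are exchangeable random
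points $\X=(X_j)_{j=1}^N$ in $[0,1)^d$ with the following properties.
\begin{itemize}
\item[(i)] $\X$ is universally negatively dependent. In particular,
$\gamma_{\BB}(\X)=1$.
\item[(ii)] With probability one, $D_N^*(\X)\le Cd^3(m+1)^{d+2}/N$.
\item[(iii)] Every $F\in L^2([0,1)^d)$ satisfies
\[
\Var Q_{\X}(F)\le\frac{Cd^5(m+1)^{d+4}}{N^2}
\sum_{\omega\ne1}2^{|\omega|}\hat F(\omega)^2 .
\]
\end{itemize}
\end{theorem}

By Roth's lower bound $\Omega_d((\log N)^{(d-1)/2}/N)$, see \cite{Rot54}, the
estimate (ii) is optimal up to a power of $\log N$. Property (i) has the
following consequences.

\begin{corollary}\label{cor:mc}
Let $\X$ be as in Theorem~\ref{thm:main}, and let $\mathbf U$ consist of $N$
independent uniformly distributed points.
\begin{itemize}
\item[(a)] $\Var Q_{\X}(F)\le\Var Q_{\mathbf U}(F)$ for all $F\in L^2([0,1)^d)$.
\item[(b)] $\E e^{sQ_{\X}(F)}\le\E e^{sQ_{\mathbf U}(F)}$ for all Borel
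functions $F$ and all real $s$. Hence the bounds of Chernoff, Hoeffding,
Bernstein, and Bennett hold for $Q_{\X}(F)$ with unchanged hypotheses and
constants.
\item[(c)] For each $c>0$ we have $D_N^*(\X)\le c\sqrt{d/N}$ with probability at
least $1-\exp(-(1.6741c^2-10.7042)d)$.
\end{itemize}
\end{corollary}

\begin{proof}
For bounded $g$ with $\int g=0$ and small $s>0$, inequality \eqref{eq:und} with
$f=1+sg$ gives $\E g(X_i)g(X_j)\le0$ for $i\ne j$. By approximation this extends
to $L^2$, which proves (a). For (b) take $f=e^{sF/N}$. Statement (c) holds for
all uniformly distributed points with $\gamma_{\mathcal D_0^d}=1$ by
\cite[Theorem~4.4]{GH21}, cf.\ \cite[Section~1]{DG21}.
\end{proof}

Property (i) and the corollary contain no unspecified constant and hold for all
$N$ and $d$. The constant $C$ in (ii) and (iii) is very large, and we have not
tried to reduce it. The exponent $d+2$ exceeds the exponent $d-1$ of classical
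nets. We do not claim that our points form a net or extend to a sequence.

We draw the points one after the other, from densities that depend linearly on
the errors made so far. Feedback of this kind is not new. Dwivedi, Feldheim,
Gurel-Gurevich, and Ramdas~\cite{DFGR19} obtained polylogarithmic discrepancy
from feedback on Haar coefficients, and linear feedback drives the
self-balancing walk of Alweiss, Liu, and Sawhney~\cite{ALS21}. Related balancing
methods are applied to integration in \cite{DM24,BJ25,EJJ26}. These works rely
on sub-Gaussian or martingale tail estimates. To our knowledge, none of them
gives a comparison with independent points such as \eqref{eq:und}.

Our main observation is that integrating out the points in reverse order turns
the left-hand side of \eqref{eq:und} into an online optimization problem: its
logarithm is bounded by the regret of a gradient method. The backward recursion
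resembles the one for generating functionals of Hawkes processes~\cite{HO74},
and our estimate for a single step adapts the analysis of
Zinkevich~\cite{Zin03}. For small index sets we use instead a bound by forests,
in the spirit of the tree-graph bounds of statistical mechanics.

In Section~\ref{sec:feedback} we define the sampling procedure and bound its
integration errors. Sections~\ref{sec:few} and~\ref{sec:many} prove
\eqref{eq:und} up to a tiny additive error, for small and for large index sets,
respectively. In Section~\ref{sec:one} we remove this error by adding two points
and prove Theorem~\ref{thm:main}. Section~\ref{sec:nets} shows that nested
uniform scrambling of nets is far from achieving the same.

\section{Feedback Sampling}\label{sec:feedback}

In this section we pass to a finite group, which will later represent the
leading binary digits of the points. Let $G$ be a power of $\Z_2$ with $M\ge2$
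elements. Integrals, the inner product $\ip{\cdot}{\cdot}$, the $L^2$-norm
$\|\cdot\|$, and the $L^1$-norm refer to the uniform probability measure on $G$.
A \emph{density} is a function $f\ge0$ with $\int f=1$. The characters of $G$
take the values $\pm1$ and form an orthonormal basis. We list the nontrivial
ones in an arbitrary order as $\chi_1,\dots,\chi_{M-1}$ and put
$\hat g(\chi):=\ip g\chi$.

\begin{theorem}\label{thm:group}
Let $N\ge3$, $L:=\ln(NM)$, and $\alpha>0$. Let $\FF$ be a family of at most $M$
functions $g$ on $G$ with $\int g=0$ and $|\hat g(\chi_j)|\le\alpha/j$ for
all~$j$. There are exchangeable, universally negatively dependent points
$X_1,\dots,X_N$ in $G$ such that, with probability one,
\begin{equation}\label{eq:sure}
\Big|\sum_{i=1}^Ng(X_i)\Big|\le C\alpha L^3\qquad\text{for all }g\in\FF,
\end{equation}
and such that every function $g$ with $\int g=0$ satisfies
\begin{equation}\label{eq:var}
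\E\Big(\sum_{i=1}^Ng(X_i)\Big)^2\le CL^5\sum_{j}j\,\hat g(\chi_j)^2.
\end{equation}
\end{theorem}

The proof is completed in Section~\ref{sec:one}. We fix
\[
n:=N-2,\quad A:=10^7,\quad R:=A^2L^2,\quad B:=A^4L^3,\quad
T:=\Big\lceil\frac n{2AL^2}\Big\rceil,
\]
and, for $t\in\N$,
\[
\eta_t:=\frac{50}{\min\{t,T\}},\qquad
k_t:=\min\Big\{M-1,\Big\lfloor\frac{\min\{t,T\}}B\Big\rfloor\Big\}.
\]
Let $V_t$ be the span of $\chi_1,\dots,\chi_{k_t}$, let $P_t$ be the orthogonal
projection onto $V_t$, and let $K_t(x,y):=\sum_{j\le k_t}\chi_j(x)\chi_j(y)$ be
its kernel. The spaces $V_t$ increase with $t$. For $t\ge T$ they do not depend
on $t$, and we write $k,V,P$ for $k_T,V_T,P_T$. For a character $\chi$ put
$w_t(\chi):=\eta_t$ if $\chi\in V_t$, and $w_t(\chi):=0$ otherwise. We always have
\begin{equation}\label{eq:small}
w_t(\chi)\le\eta_tk_t\le50/B,
\end{equation}
and if $k\ge1$, then
\begin{equation}\label{eq:param}
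B\le T\le\frac n{AL^2}\qquad\text{and}\qquad\frac kn\le\frac1{A^5L^5}.
\end{equation}

The index $t$ counts the points that remain to be drawn. As it decreases, the
feedback becomes stronger and acts on fewer characters.

\begin{definition}
The \emph{feedback sample} $Y_n,Y_{n-1},\dots,Y_1$ is drawn in this order. Given
the points $Y_u$ with $u>t$, put
\[
h_t:=\eta_t\sum_{u>t}K_t(Y_u,\cdot).
\]
Step $t$ is \emph{good} if $\|h_t\|_\infty\le1/4$. The point $Y_t$ is drawn from
the density $p_t:=1-h_t$ if step $t$ is good, and from $p_t:=1$ otherwise. Let
$\GG$ be the event that all steps are good, and let $\eps:=1-\PP(\GG)$.
\end{definition}

Since $K_t(x+z,y+z)=K_t(x,y)$, the law of the sample and the event $\GG$ are
invariant under simultaneous translation of all points.

We use Freedman's inequality \cite{Fre75} in the following form. If $Z$ is a sum
of martingale differences that are bounded by $b$ in absolute value and whose
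conditional variances add up to at most $v$, then
$\PP(|Z|\ge y)\le2\exp(-y^2/(2v+2by/3))$.

\begin{lemma}\label{lem:mart}
We have $\eps\le2e^{L-B/5000}$. Moreover, for each $g$ with $\int g=0$ there is
a random variable $Z(g)$ that equals $\sum_tg(Y_t)$ on $\GG$ and satisfies
$\E Z(g)^2\le3A^5L^5\sum_jj\,\hat g(\chi_j)^2$. If
$|\hat g(\chi_j)|\le\alpha/j$ for all $j$, then
$\PP(|Z(g)|>A^3L^3\alpha)\le2e^{-100L}$.
\end{lemma}

\begin{proof}
For a fixed function $\phi$, the variable $\xi_u(\phi):=\phi(Y_u)-\ip\phi{p_u}$
has conditional mean zero, conditional variance at most $\frac54\|\phi\|^2$, and
absolute value at most $2\|\phi\|_\infty$. If step $u$ is good and $\chi\ne1$,
then $\ip\chi{p_u}=-w_u(\chi)\sum_{v>u}\chi(Y_v)$. Hence, if all steps $u>t$ are
good,
\begin{equation}\label{eq:rep}
\sum_{u>t}\chi(Y_u)=\sum_{u>t}\xi_u(\chi)\prod_{t<v<u}(1-w_v(\chi)).
\end{equation}
Fix $t$ with $k_t\ge1$, and put $\pi_u:=\prod_{t<v<u}(1-\eta_v)$ for $u>t$. From
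$1/\eta_{u+1}\le1/\eta_u+1/50$ we get
$\pi_u/\eta_u-\pi_{u+1}/\eta_{u+1}\ge\frac{49}{50}\pi_u$, and therefore
\begin{equation}\label{eq:pi}
\sum_{u>t}\pi_u^2\le\sum_{u>t}\pi_u\le\frac{50}{49\,\eta_{t+1}}\le\frac2{\eta_t}.
\end{equation}
If all steps $u>t$ are good, then \eqref{eq:rep} gives
$h_t(x)=\eta_t\sum_{u>t}\pi_u\xi_u(K_t(x,\cdot))$. We have
$\|K_t(x,\cdot)\|^2=\|K_t(x,\cdot)\|_\infty=k_t$. By \eqref{eq:small} and
\eqref{eq:pi}, Freedman's inequality applies to this sum with $b=100/B$ and
$v=125/B$. So it exceeds $1/4$ in absolute value with probability at most
$2e^{-B/5000}$. Steps with $k_t=0$ are always good. Considering the first step
that is not good, and summing over $t$ and $x$, we obtain the bound on $\eps$.

Now put $\pi_{j,u}:=\prod_{1\le v<u}(1-w_v(\chi_j))\in[0,1]$ and
\[
Z(g):=\sum_{u=1}^n\xi_u\Big(\sum_j\pi_{j,u}\,\hat g(\chi_j)\chi_j\Big).
\]
By \eqref{eq:rep} with $t=0$, this equals $\sum_tg(Y_t)$ on $\GG$. For $j\le k$,
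estimate \eqref{eq:pi} with $t=\lceil jB\rceil$ gives
$\sum_u\pi_{j,u}^2\le t+t/25\le2jB$. If there is an index $j>k$, then
$k+1>T/B$, and so $\sum_u\pi_{j,u}^2\le n\le2A^5L^5(k+1)$. In both cases the sum
is at most $2A^5L^5j$, which proves the bound on $\E Z(g)^2$. If
$|\hat g(\chi_j)|\le\alpha/j$, we use $\sum_{j<M}1/j\le2L$ and
$\sum_{j>k}j^{-2}\le2/(k+1)$. Then Freedman's inequality applies with
$b=4\alpha L$ and $v=6A^5L^5\alpha^2$, and it gives the last claim.
\end{proof}

For a density $f$ and $0\le r\le n$ we define
\[
a_r(f):=\binom nr^{-1}\sum_{J\subseteq[1..n],\,|J|=r}
\E\Big[\ind_{\GG}\prod_{t\in J}f(Y_t)\Big].
\]
The next two sections show that
\begin{equation}\label{eq:almost}
a_r(f)\le1+e^{-100L}\qquad\text{for all densities $f$ and all $r$.}
\end{equation}
This is clear if $r\le1$, since each $Y_t$ is uniformly distributed. It is also
clear if $k=0$, since then the points are independent. So we assume $r\ge2$ and
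$k\ge1$ in these sections. We fix $f$ and put $\mu:=\|Pf\|^2$. Since
$|\hat f(\chi)|\le1$ for all $\chi$, we have
\begin{equation}\label{eq:Pf}
\|P_tf\|^2\le k_t\qquad\text{and}\qquad
\|P_tf\|_\infty\le\sqrt{k_t}\,\|P_tf\|\le k_t.
\end{equation}

\section{Small Index Sets}\label{sec:few}

In this section we show that for $r\le R$ the negative correlations of pairs
outweigh all correlations of higher order.

For a tuple $\bom=(\omega_1,\dots,\omega_q)$ of characters, possibly trivial,
with $q\le R$, let
\[
\tau_t(\bom):=\E\sum_{u_1,\dots,u_q}\ \prod_{i=1}^q\omega_i(Y_{u_i}),
\]
where the sum runs over pairwise distinct $u_1,\dots,u_q\in[t+1..n]$. For the
empty tuple this is $1$. Let $\bom^{-j}$ arise from $\bom$ by deleting
$\omega_j$. Let $\bom^{j\to i}$ arise by deleting $\omega_j$ and replacing
$\omega_i$ by $\omega_i\omega_j$. In a good step, the conditional mean of
$\omega_j(Y_t)$ is
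$\ind_{\{\omega_j=1\}}-w_t(\omega_j)\sum_{u>t}\omega_j(Y_u)$. We insert this into
the terms of $\tau_{t-1}(\bom)$ with $u_j=t$, and distinguish whether or not $u$
equals one of the other indices $u_i$. This gives
\begin{equation}\label{eq:hier}
\tau_{t-1}(\bom)=\Big(1-\sum_jw_t(\omega_j)\Big)\tau_t(\bom)
+\sum_{j:\,\omega_j=1}\tau_t(\bom^{-j})
-\sum_jw_t(\omega_j)\sum_{i\ne j}\tau_t(\bom^{j\to i})
\end{equation}
up to an error of at most $qn^q\eps$, caused by the event that step $t$ is not
good.

Let $\tilde\tau$ be the exact solution of \eqref{eq:hier} that agrees with
$\tau$ at $t=n$. The first coefficient in \eqref{eq:hier} lies in $[0,1]$,
because $50R/B\le1$. So the largest difference $\delta_q$ between $\tau$ and
$\tilde\tau$ on tuples of length $q$ satisfies $\delta_0=0$ and
$\delta_q\le n(q^2\delta_{q-1}+qn^q\eps)$. As $q\le R\le n$, induction gives
\begin{equation}\label{eq:delta}
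\delta_q\le qn^{3q}\eps\le n^{4q}\eps.
\end{equation}

Put $\kappa_t(\chi):=1-\prod_{t<u\le n}(1-w_u(\chi))$. This number lies in
$[0,1]$ and vanishes unless $\chi\in V$. For a rooted forest $\Phi$ on the index
set of $\bom$ and a vertex $v$, let $\omega_v^\Phi$ be the product of the
$\omega_i$ over $v$ and all its descendants. We give $v$ the weight
\[
W_t(v):=\begin{cases}
(n-t)\,\ind_{\{\omega^\Phi_v=1\}}&\text{if $v$ is a root},\\
\kappa_t(\omega_v^\Phi)&\text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:forest}
We have $|\tilde\tau_t(\bom)|\le\sum_\Phi\prod_vW_t(v)$, where the sum runs over
all rooted forests on the index set of $\bom$.
\end{lemma}

\begin{proof}
The claim holds for $t=n$. Assume it for $t$ and insert it into \eqref{eq:hier}.
The forests for $\bom^{-j}$ correspond to the forests for $\bom$ in which $j$ is
isolated. The forests for $\bom^{j\to i}$ correspond to those in which $j$ has
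parent $i$ and no child. In both cases the other vertices keep their weights.
The difference $W_{t-1}(j)-W_t(j)$ equals $\ind_{\{\omega_j=1\}}$ in the first
case and $w_t(\omega_j)(1-W_t(j))$ in the second. Hence
\[
|\tilde\tau_{t-1}(\bom)|\le\sum_\Phi\Big[\prod_vW_t(v)
+\sum_{j\text{ childless}}\big(W_{t-1}(j)-W_t(j)\big)\prod_{v\ne j}W_t(v)\Big].
\]
Since $W_{t-1}\ge W_t\ge0$, the bracket is at most $\prod_vW_{t-1}(v)$.
\end{proof}

\begin{proposition}\label{prop:few}
If $2\le r\le R$, then $a_r(f)\le1+e^{-100L}$.
\end{proposition}

\begin{proof}
Put $g:=f-1$ and $b_q:=\sum_{\bom}\tilde\tau_0(\bom)\prod_{i=1}^q\hat g(\omega_i)$.
We drop $\ind_\GG$, expand $\prod_{t\in J}(1+g(Y_t))$, and use \eqref{eq:delta}
together with $|\hat g|\le1$. With $(r)_q:=r(r-1)\cdots(r-q+1)$ we obtain
\begin{equation}\label{eq:expand}
a_r(f)\le1+\sum_{q=1}^r\frac{(r)_q}{(n)_q}\,\frac{b_q}{q!}+2e^{4LR}\eps.
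\end{equation}
The last term is at most $e^{-100L}$ by Lemma~\ref{lem:mart}. It remains to show
that the sum is not positive.

We bound $|b_q|$ by Lemma~\ref{lem:forest}. For a fixed forest, the sum over
$\bom$ factorizes over its trees. Consider a tree with $s$ vertices, and label
the edge from $v$ to its parent by $\omega_v^\Phi$. In a nonzero term, all $s-1$
labels lie in $\{\chi_1,\dots,\chi_k\}$ and the product of all characters of the
tree is $1$. The labels then determine these characters, and the character at a
vertex of degree one is the label of its edge. For $s=1$ the tree contributes
$0$, because $\int g=0$. For $s=2$ it contributes at most $n\mu$. For $s\ge3$
there are two vertices of degree one on different edges. Using $|\hat g|\le1$ at
all other vertices, we see that the tree contributes at most
\[
nk^{s-3}\Big(\sum_{j\le k}|\hat g(\chi_j)|\Big)^2\le nk^{s-2}\mu .
\]
Thus $b_1=0$, and only forests with $c\le q/2$ trees matter. Since
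$\mu\le k\le n$, each of them contributes at most
\[
n^ck^{q-2c}\mu^c\le\mu\,n^{q-1}(k/n)^{q-c-1}\le\mu\,n^{q-1}(k/n)^{(q-2)/2}.
\]
There are $(q+1)^{q-1}\le e^qq!$ rooted forests on $q$ vertices. We have
$(r)_q/(n)_q\le(r/n)^q$, and $R\sqrt{k/n}\le1/400$ by \eqref{eq:param}. So the
terms with $q\ge3$ in \eqref{eq:expand} add up to at most
\begin{equation}\label{eq:higher}
\frac{r^2\mu}n\sum_{q\ge3}e^q\,400^{2-q}\le\frac{r^2\mu}{16n}.
\end{equation}

By Lemma~\ref{lem:forest}, only pairs $(\chi,\chi)$ with $\chi\in V$ contribute
to $b_2$. For such a pair, $z_t:=-\tilde\tau_t(\chi,\chi)$ satisfies $z_n=0$ and
\[
z_{t-1}=(1-2w_t(\chi))z_t+2w_t(\chi)(n-t).
\]
Hence $z_t\ge0$ for all $t$, and $n/2-z_{t-1}\le(1-2w_t(\chi))(n/2-z_t)$ for
$t\le n/2$. At least $T$ of these factors equal $1-100/T$, so $z_0\ge n/4$.
Therefore $b_2\le-n\mu/4$, and the term with $q=2$ in \eqref{eq:expand} is at
most $-r^2\mu/(16n)$. Together with \eqref{eq:higher} this proves the claim.
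\end{proof}

\section{Large Index Sets}\label{sec:many}

In this section we prove $a_r(f)\le1$ for $r>R$. For a density $\rho$ put
$\Lambda_\rho(\phi):=\ln\int\rho e^{-\phi}$. This is a convex function of $\phi$
with $\Lambda_\rho(0)=0$. Hoeffding's lemma gives
\begin{equation}\label{eq:hoeff}
\Lambda_f(\phi)\le-\ip f\phi+\tfrac12\|\phi\|_\infty^2 .
\end{equation}
Jensen's inequality and the bound $e^{-x}\le1-x+x^2$ for $|x|\le1$ give
\begin{equation}\label{eq:flat}
0\le\Lambda_1(\phi)\le\|\phi\|^2\qquad\text{if $\phi\in V$ and }\|\phi\|_\infty\le1.
\end{equation}

Fix $J\subseteq[1..n]$. Put $f_t:=f$ for $t\in J$ and $f_t:=1$ otherwise.
Starting from $\phi_1:=0$, we define for $t=1,\dots,n$ the density
\[
\nu_t:=f_t\exp\big(-\phi_t-\Lambda_{f_t}(\phi_t)\big),
\]
and let $\phi_{t+1}$ be the point of the polytope
$\{\phi\in V_t:\|\phi\|_\infty\le1/2\}$ that is closest to
$\phi_t+\eta_tP_t\nu_t\in V_t$ in the norm $\|\cdot\|$. This is a projected
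gradient step for $\Lambda_{f_t}$. Note that $\phi_t$ depends on $J$ only through
$J\cap[1..t-1]$.

The polytope is given by the constraints $\pm\ip{K_t(x,\cdot)}\phi\le1/2$ for
$x\in G$. The displacement caused by the projection is a nonnegative combination
of the normals of the active constraints. So there is a function $\sigma_t$ on
$G$ with
\begin{equation}\label{eq:kkt}
\phi_{t+1}=\phi_t+\eta_tP_t(\nu_t-\sigma_t)\qquad\text{and}\qquad
\ip{\sigma_t}{\phi_{t+1}}=\tfrac12\|\sigma_t\|_1 .
\end{equation}
We call $c_t:=\Lambda_{f_t}(\phi_t)+\frac14\|\sigma_t\|_1$ the \emph{cost} of
step $t$.

\begin{lemma}\label{lem:dual}
We have $\E\big[\ind_\GG\prod_{t\in J}f(Y_t)\big]\le\exp\big(\sum_{t=1}^nc_t\big)$.
\end{lemma}

\begin{proof}
Let $\GG_t$ be the event that all steps $u\ge t$ are good. It is determined by
the points $Y_u$ with $u>t$. Put
\[
I_t:=\E\Big[\ind_{\GG_t}\prod_{u=t}^nf_u(Y_u)e^{-\phi_t(Y_u)}\Big].
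\]
Then $I_1$ is the left-hand side of the claim, and $I_{n+1}=1$. On $\GG_t$ we have
$|\ip{\sigma_t}{h_t}|\le\frac14\|\sigma_t\|_1$, and the conditional mean of the
factor with $u=t$ is
\[
e^{\Lambda_{f_t}(\phi_t)}\big(1-\ip{\nu_t}{h_t}\big)
\le\exp\big(c_t-\ip{\nu_t-\sigma_t}{h_t}\big).
\]
By \eqref{eq:kkt} and the definition of $h_t$, we have
$\ip{\nu_t-\sigma_t}{h_t}=\sum_{u>t}(\phi_{t+1}-\phi_t)(Y_u)$. All factors are
nonnegative and $\GG_t\subseteq\GG_{t+1}$. Hence $I_t\le e^{c_t}I_{t+1}$.
\end{proof}

\begin{lemma}\label{lem:step}
For every $\psi\in V_t$ with $\|\psi\|_\infty\le1/4$,
\begin{equation}\label{eq:step}
c_t\le\frac{\Lambda_{f_t}(2\psi)}2+\eta_t\|P_tf_t\|^2
-\ind_{\{t\notin J\}}\frac{\|\phi_t\|^2}{24}
+\frac{\|\phi_t-\psi\|^2-\|\phi_{t+1}-\psi\|^2}{2\eta_t}.
\end{equation}
\end{lemma}

\begin{proof}
Denote the last term of \eqref{eq:step} by $\Theta$, and put
$\Delta:=\phi_{t+1}-\phi_t$. From \eqref{eq:kkt} we get
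\begin{align*}
\tfrac14\|\sigma_t\|_1&\le\ip{\sigma_t}{\phi_{t+1}-\psi}
=\ip{\nu_t}{\phi_{t+1}-\psi}-\eta_t^{-1}\ip\Delta{\phi_{t+1}-\psi}\\
&=\ip{\nu_t}{\phi_t-\psi}+\ip{P_t\nu_t}\Delta-\frac{\|\Delta\|^2}{2\eta_t}+\Theta
\le\ip{\nu_t}{\phi_t-\psi}+\frac{\eta_t}2\|P_t\nu_t\|^2+\Theta.
\end{align*}
The relative entropy $D:=\int\nu_t\ln(\nu_t/f_t)\ge0$ equals
$-\ip{\nu_t}{\phi_t}-\Lambda_{f_t}(\phi_t)$. Thus
\[
c_t\le-D-\ip{\nu_t}\psi+\frac{\eta_t}2\|P_t\nu_t\|^2+\Theta .
\]
Jensen's inequality gives $-D-\ip{\nu_t}{2\psi}\le\Lambda_{f_t}(2\psi)$.
Pinsker's inequality $\|\nu_t-f_t\|_1^2\le2D$ and \eqref{eq:small} give
\[
\frac{\eta_t}2\|P_t\nu_t\|^2\le\eta_t\|P_tf_t\|^2+\eta_tk_t\|\nu_t-f_t\|_1^2
\le\eta_t\|P_tf_t\|^2+\frac D4 .
\]
Altogether,
$c_t\le\frac12\Lambda_{f_t}(2\psi)+\eta_t\|P_tf_t\|^2-D/4+\Theta$.

It remains to show that $D\ge\|\phi_t\|^2/6$ if $f_t=1$. For $s\in[0,1]$ let
$\rho_s$ be the density proportional to $e^{-s\phi_t}$. The derivative of
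$\int\rho_s\ln\rho_s$ with respect to $s$ is $s\Var_{\rho_s}(\phi_t)$. Since
$\rho_s\ge1/e$ and $\int\phi_t=0$, this is at least $s\|\phi_t\|^2/e$.
Integration gives $D\ge\|\phi_t\|^2/(2e)$.
\end{proof}

Note that $P_tf_t=0$ for $t\notin J$. We will also use that summation by parts
gives
\begin{equation}\label{eq:abel}
\sum_{t=1}^{t_1}\frac{x_t-x_{t+1}}{2\eta_t}\le\frac1{100}\sum_{t=1}^Tx_t
\qquad\text{for all $t_1\ge T$ and all $x_t\ge0$.}
\end{equation}
The right-hand side is the price for varying $\eta_t$. If $J$ is sparse, it is
paid by the steps outside $J$.

\begin{proposition}\label{prop:sparse}
If $R<r\le n/4$, then $a_r(f)\le1$.
\end{proposition}

\begin{proof}
Put $H:=\sum_{t=1}^n\eta_t\le50(1+\ln T+n/T)\le150AL^2$ and $\theta:=32H/n$. By
\eqref{eq:param} we have $\theta k\le1/4$. In view of \eqref{eq:Pf}, we may apply
Lemma~\ref{lem:step} with $\psi=\psi_t:=\theta P_tf$. For $t\in J$, estimates
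\eqref{eq:hoeff} and \eqref{eq:Pf} give
\[
\tfrac12\Lambda_f(2\psi_t)\le-\theta(1-\theta k)\|P_tf\|^2
\le-\tfrac\theta2\|P_tf\|^2 .
\]
For $t\notin J$, estimate \eqref{eq:flat} gives
$\frac12\Lambda_1(2\psi_t)\le2\theta^2\mu$. The function $\theta Pf-\psi_t$ is
orthogonal to $V_t$, so the last term of \eqref{eq:step} does not change if we
replace $\psi_t$ by $\theta Pf$. We sum over $t$ and use \eqref{eq:abel} with
$x_t=\|\phi_t-\theta Pf\|^2\le2\|\phi_t\|^2+2\theta^2\mu$. This yields
$\sum_tc_t\le\Sigma_1+\Sigma_2+3n\theta^2\mu$, where
\[
\Sigma_1:=\sum_{t=1}^T\Big(\frac1{50}-\frac{\ind_{\{t\notin J\}}}{24}\Big)\|\phi_t\|^2
\qquad\text{and}\qquad
\Sigma_2:=\sum_{t\in J}\Big(\eta_t-\frac\theta2\Big)\|P_tf\|^2 .
\]

Now let $J$ be a uniformly random set of size $r$, and let $t\le T$. Given
$J\cap[1..t-1]$, the number $x:=\|\phi_t\|^2\le1/4$ is fixed, and $t\in J$ has
probability at most $r/(n-T)\le1/2$. Since
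\[
e^{x/25}\big(\tfrac12+\tfrac12e^{-x/12}\big)\le e^{x/25}(1-x/25)\le1,
\]
successive conditioning gives $\E_Je^{2\Sigma_1}\le1$.

For $\Sigma_2$ we use Maclaurin's inequality: the mean of all products of $r$
out of $n$ nonnegative numbers is at most the $r$th power of their mean. We also
use that $e^{a-b}\le1+2a-b/2$ for $a,b\in[0,1]$, and that $P_t=P$ for at least
half of all $t$. This gives
\[
\E_Je^{2\Sigma_2}\le\Big(\frac1n\sum_{t=1}^ne^{(2\eta_t-\theta)\|P_tf\|^2}\Big)^r
\le\Big(1+\frac{4H\mu}n-\frac{\theta\mu}4\Big)^r\le e^{-4rH\mu/n}.
\]
By Lemma~\ref{lem:dual} and the Cauchy--Schwarz inequality,
\[
a_r(f)\le\exp\Big(\frac{H\mu}n\,(3072H-2r)\Big).
\]
This is at most $1$, because $r>R\ge1536H$.
\end{proof}

If $J$ is dense, there may be too few steps outside $J$. In that case the price
is paid by the steps $t>T$, which form the large majority.

\begin{proposition}\label{prop:dense}
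If $|J|>n/4$, then $\sum_tc_t\le0$. In particular, $a_r(f)\le1$ for $r>n/4$.
\end{proposition}

\begin{proof}
Let
\[
\Gamma:=\max\big\{-\Lambda_f(\psi)-16\|\psi\|^2:\ \psi\in V,\
\|\psi\|_\infty\le1/2\big\}\ge0,
\]
and let $\psi^*$ be a maximizer. If $k_t\ge1$, then the choice
$\psi=P_tf/(33k_t)$ together with \eqref{eq:hoeff} and \eqref{eq:Pf} shows that
$\Gamma\ge\|P_tf\|^2/(66k_t)$. By \eqref{eq:small} we conclude that
\begin{equation}\label{eq:loss}
\eta_t\|P_tf_t\|^2\le\Gamma/32\qquad\text{for all }t.
\end{equation}

We first bound $S:=\max_{t\le T+1}\|\phi_t\|^2$. Put $H_0:=100L$, so that
$\sum_{t\le T}\eta_t\le H_0$, and put $s:=1/(64H_0)$. By convexity,
$-s\Lambda_f(\phi_t)\le-\Lambda_f(s\phi_t)\le\Gamma+16s^2\|\phi_t\|^2$. Since
also $\Lambda_1(\phi_t)\ge0$, we have
$-\Lambda_{f_t}(\phi_t)\le\Gamma/s+16sS$ for all $t\le T$. Lemma~\ref{lem:step}
with $\psi=0$ and the inequality $c_t\ge\Lambda_{f_t}(\phi_t)$ now give
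\[
\|\phi_{t+1}\|^2\le\|\phi_t\|^2+2\eta_t\Big(\frac\Gamma{32}+\frac\Gamma s+16sS\Big)
\qquad\text{for }t\le T.
\]
Summing up, we get $S\le H_0\Gamma/16+128H_0^2\Gamma+S/2$. Hence
$S\le257H_0^2\Gamma\le AL^2\Gamma$, and $TS\le n\Gamma$ by \eqref{eq:param}.

Next we apply Lemma~\ref{lem:step} with $\psi=0$ for $t\le T$ and with
$\psi=\psi^*/2$ for $t>T$. At least $n/8$ indices $t>T$ belong to $J$, and
$\Lambda_f(\psi^*)=-\Gamma-16\|\psi^*\|^2$. So by \eqref{eq:flat}, the first
terms of \eqref{eq:step} add up to at most
\[
-\frac n{16}\big(\Gamma+16\|\psi^*\|^2\big)+\frac n2\|\psi^*\|^2
=-\frac{n\Gamma}{16}-\frac n2\|\psi^*\|^2 .
\]
The second terms add up to at most $n\Gamma/32$ by \eqref{eq:loss}, and the third
terms are not positive. For the last terms we use \eqref{eq:abel} with $t_1=T$
and telescope over $t>T$. They add up to at most
\[
\frac{TS}{100}+\frac T{100}\Big\|\phi_{T+1}-\frac{\psi^*}2\Big\|^2
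\le\frac{3n\Gamma}{100}+\frac T{200}\|\psi^*\|^2 .
\]
Since $\frac1{32}+\frac3{100}<\frac1{16}$, the total is not positive. The second
claim follows from Lemma~\ref{lem:dual}.
\end{proof}

Propositions~\ref{prop:few}, \ref{prop:sparse}, and~\ref{prop:dense} together
prove \eqref{eq:almost}.

\section{Correlation Number One}\label{sec:one}

In this section we remove the error in \eqref{eq:almost} and return to the unit
cube. We show that the error is quadratic in $f-1$, so that the repulsion
between two additional points can absorb it.

\begin{proof}[Proof of Theorem~\ref{thm:group}]
Let $\FF'$ consist of all translates of the functions in $\FF$. It has at most
$M^2$ members, and they satisfy the same bounds on their coefficients. Let
$\mathcal A$ be the event that $\GG$ holds and that
$|\sum_tg(Y_t)|\le A^3L^3\alpha$ for all $g\in\FF'$. By Lemma~\ref{lem:mart},
\[
\PP(\mathcal A)\ge1-\eps-2M^2e^{-100L}\ge1-e^{-90L}.
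\]
Let $Y_1',\dots,Y_n'$ be the feedback sample conditioned on $\mathcal A$, listed
in a uniformly random order. As $\mathcal A$ is translation invariant, each
$Y_j'$ is uniformly distributed. Put $a_r'(f):=\E\prod_{j\le r}f(Y_j')$ and
$\delta:=e^{-20L}$. By \eqref{eq:almost}, all densities $f$ satisfy
\begin{equation}\label{eq:cond}
a_r'(f)\le a_r(f)/\PP(\mathcal A)\le1+\delta^3.
\end{equation}

We claim that every density $f=1+g$ satisfies
\begin{equation}\label{eq:quad}
a_r'(f)\le1+e^{-16L}\|g\|^2\qquad\text{for }0\le r\le n.
\end{equation}
This is trivial for $g=0$, and it follows from \eqref{eq:cond} if
$\|g\|\ge\delta$. Otherwise write $g=sg_0$ with $\|g_0\|=\delta$ and $0<s<1$. Then
$x:=n\|g_0\|_\infty\le n\sqrt M\,\delta\le e^L\delta<1$, so $1+g_0$ is a density.
When we expand the product, the linear term vanishes because the points are
uniformly distributed. Thus there is a number $\beta$ such that, for all
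$y\in[0,1]$,
\[
|a_r'(1+yg_0)-1-\beta y^2|\le\sum_{q\ge3}\frac{(xy)^q}{q!}\le x^3y^3 .
\]
Taking $y=1$ and using \eqref{eq:cond}, we get $\beta\le\delta^3+x^3$. Taking
$y=s$, we get
\[
a_r'(f)-1\le s^2(\delta^3+2x^3)\le3e^{3L}\delta\,\|g\|^2\le e^{-16L}\|g\|^2 .
\]
This proves \eqref{eq:quad}.

Let $(U,U')$ be a uniformly random pair of \emph{distinct} elements of $G$,
independent of the $Y_j'$. Then $\E f(U)=\E f(U')=1$ and
\[
\E f(U)f(U')=1-\frac{\|g\|^2}{M-1}\ge0 .
\]
Let $X_1,\dots,X_N$ be the points $Y_1',\dots,Y_n',U,U'$ in a uniformly random
order. They are exchangeable and uniformly distributed. If $|J|\ge2$, then with
probability at least $N^{-2}$ both $U$ and $U'$ receive labels in $J$.
Conditioning on the order and using \eqref{eq:quad}, we obtain
\[
\E\prod_{j\in J}f(X_j)\le\big(1+e^{-16L}\|g\|^2\big)
\Big(1-\frac{\|g\|^2}{N^2M}\Big)\le1,
\]
since $N^2M\le e^{2L}$. By homogeneity, \eqref{eq:und} holds for all $f\ge0$.

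The bound \eqref{eq:sure} follows from the definition of $\mathcal A$, because
every $g\in\FF$ satisfies $\|g\|_\infty\le2\alpha L$. Finally, the left-hand side
of \eqref{eq:var} is at most $\E Z(g)^2/\PP(\mathcal A)+2\|g\|^2$, so
\eqref{eq:var} follows from Lemma~\ref{lem:mart}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $N\le2$ independent points suffice, so let $N\ge3$. We partition $[0,1)^d$
into $M=2^{md}$ cubes of side length $2^{-m}$ and identify them, via their binary
digits, with the elements of $G=\Z_2^{md}$. Then $L\le2dm$. The characters of $G$
are the Walsh functions whose $d$ levels are all at most $m$. We order the
nontrivial ones by increasing $|\omega|$. There are at most $2^\ell$ univariate
Walsh functions of level $\ell$, and hence at most $2^\ell(m+1)^{d-1}$ characters
with $|\omega|=\ell$. Therefore
\begin{equation}\label{eq:rank}
j\le\alpha\,2^{|\chi_j|},\qquad\text{where }\alpha:=2(m+1)^{d-1}.
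\end{equation}
The integral of a univariate Walsh function of level $\ell$ over $[0,a)$ is at
most $2^{-\ell}$ in absolute value. Indeed, for $\ell\ge1$ it takes opposite
constant values on the two halves of each dyadic interval of length
$2^{1-\ell}$. So the $M$ functions $g=\ind_{[0,a)}-\lambda^d([0,a))$ with
$a\in2^{-m}[1..2^m]^d$ satisfy $|\hat g(\chi_j)|\le2^{-|\chi_j|}\le\alpha/j$.

We apply Theorem~\ref{thm:group} to this family and obtain $N$ random cubes. In
each of them we place one point, uniformly at random and independently given the
cubes. Property (i) follows by applying \eqref{eq:und} on $G$ to the averages of
$f$ over the cubes. Every anchored box lies between two anchored boxes with
corners in $2^{-m}\Z^d$ whose volumes differ by at most $d2^{-m}\le d/N$. Hence
\eqref{eq:sure} gives $D_N^*(\X)\le(C\alpha L^3+d)/N$, which proves (ii).

For (iii) write $F=\int F+g+F'$, where $g$ is constant on each cube and $F'$ has
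mean zero on each cube. By conditional independence,
$N^2\Var Q_\X(F)=\E(\sum_ig(X_i))^2+N\|F'\|^2$. We bound the first term by
\eqref{eq:var} and \eqref{eq:rank}. For the second, it suffices to note that
every Walsh function $\omega$ occurring in $F'$ satisfies $2^{|\omega|}>N$.
\end{proof}

\section{Scrambled Nets}\label{sec:nets}

In this section we compare Theorem~\ref{thm:main} with the standard
randomization of low-discrepancy sets. A $(t,m,d)$-net in base $b$ consists of
$N=b^m$ points, exactly $b^t$ of which lie in each $b$-adic box of volume
$b^{t-m}$. Nested uniform scrambling of depth $m-t$ permutes each of the first
$m-t$ digits of each coordinate. It uses an independent uniform permutation for
every coordinate and every string of preceding digits, and it makes all later
digits independent and uniform; see \cite[Section~3]{DG21}.

It is observed in \cite{DG21} that scrambled nets have exponentially large
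correlation numbers if their points keep fixed labels, and random labeling is
proposed as a remedy. The following bounds hold for every labeling, whether fixed
or uniformly random.

\begin{proposition}
Let $\X$ arise from a $(t,m,d)$-net in base $b$ by nested uniform scrambling of
depth $m-t$.
\begin{itemize}
\item[(a)] We have $\gamma_\BB(\X)\ge\big(N^{d-1}b^{-d(t+1)}\big)^N$.
\item[(b)] If $b\ge2$ is a power of two, there is a $(0,2,3)$-net in base $b$ for
which $\gamma_{\mathcal C_0^3}(\X)\ge8^{-\sqrt N}\cdot1.05^N$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The scrambling uses at most $dN/(b-1)$ permutations. Since $b!\le b^{b-1}$,
all of them are the identity with probability at least $b^{-dN}$. In that case
all points lie in the union $S$ of the $b$-adic cubes of side length $b^{t-m}$
that meet the original net. The claim follows from
$\lambda^d(S)\le b^{dt}N^{1-d}$.

(b) Let $\oplus$ denote bitwise addition on $[0..b-1]$. The points
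\[
\Big(\frac xb+\frac y{b^2},\ \frac yb+\frac x{b^2},\
\frac{x\oplus y}b+\frac x{b^2}\Big),\qquad x,y\in[0..b-1],
\]
form a $(0,2,3)$-net. With probability at least $8^{-b}$, all three permutations
of the first digits map the subgroup $[0..b/2-1]$ onto itself. The number $Z$ of
points in $S:=[0,\frac12)^3$ is then $N/4$. Hence
\[
8^{-b}\,2^{N/4}\le\E\,2^Z=\sum_{J\subseteq[1..N]}\PP(\forall j\in J:X_j\in S)
\le\gamma_{\mathcal C_0^3}(\X)\Big(\frac98\Big)^N,
\]
and $2^{1/4}\cdot\frac89>1.05$.
\end{proof}

\end{document}
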